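# THE ALMOST SURE TRADE-OFF BETWEEN ACCURACY AND REGRET IN STOCHASTIC APPROXIMATION FOR $L_p$ LOSS

Claude

*Autonomous unpublished manuscript*

A stochastic approximation design can be judged by the error of its current point or by its regret, the sum of the $q$th powers of its errors. For $1\le q<2$, both have almost sure envelopes of iterated logarithm type. Under stability, local smoothness and moment conditions, with the error distribution otherwise unknown, we determine all pairs of envelope constants that an adaptive design can guarantee. The two constants cannot be minimized together. The smallest regret constant is available exactly when the error constant is allowed to reach $2-(1-q/2)^{1/q}$ times its minimum. For $q=1$ the whole trade-off curve is found in closed form. The efficient Robbins–Monro recursion is inadmissible for this pair of criteria: a modification has the same limit distributions, the same error constant and a strictly smaller regret constant. For $q=1$ the regret constant falls from $\sqrt2$ to $2(\sqrt e-1)$, which is the best possible at that error constant.

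*AMS subject classifications.* Primary 62L20, 62L05; secondary 60F15.

*Key words and phrases.* Stochastic approximation, adaptive design, regret, law of the iterated logarithm, $L_p$ loss.

## 1. Introduction

Suppose that responses are generated by

$$y_n=M(x_n)+\varepsilon_n, \tag{1.1}$$

where $M$ is unknown and the $\varepsilon_n$ are i.i.d. with unknown density $f$. An *adaptive design* chooses $x_n$ from the earlier responses and, possibly, an independent randomization. Fix $p\ge1$, put $\psi(t)=\operatorname{sgn}(t)|t|^{p-1}$, and let $m_p$ solve $E\psi(\varepsilon_1-m_p)=0$. The target is the solution $\theta$ of $M(\theta)=-m_p$. It minimizes $E|M(x)+\varepsilon_1|^p$ when this loss is finite.

Write $z_n=\psi(y_n)$, $e_n=\varepsilon_n-m_p$ and

$$W(x)=E\psi(M(x)+\varepsilon_1),\qquad \beta=W'(\theta),\qquad \sigma^2=E\psi^2(e_1)/\beta^2 .$$

Ying (1990) studied recursions driven by $z_n$, which for $p=2$ are those of Robbins and Monro (1951). With the ideal gain, the recursion is

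$$x_{n+1}=x_n-z_n/(n\beta). \tag{1.2}$$

He proved that

$$\sqrt n\,(x_n-\theta)\to_{\mathscr D}N(0,\sigma^2), \tag{1.3}$$

together with the corresponding law of the iterated logarithm, and showed that $\sigma^2$ is the semiparametric bound. He also examined the regret $\sum_{i\le n}|x_i-\theta|^q$ for $q=p$. When $q=2$, it is almost surely asymptotic to $\sigma^2\log n$ [Lai and Robbins (1979)]. When $q<2$, he found that it stays random after normalization:

$$n^{q/2-1}\sum_{i=1}^n|x_i-\theta|^q\to_{\mathscr D}\sigma^q\int_0^1|B(t)/t|^q\,dt, \tag{1.4}$$

where $B$ is standard Brownian motion.

For $1\le q<2$, then, the regret fluctuates on the same scale as its mean, and it is natural to consider its almost sure envelope along with that of the error. Let $\kappa(n)=2\log\log\max(n,16)$ and $\ell_n=\sigma\{\kappa(n)/n\}^{1/2}$. For any design, define

$$\Lambda=\limsup_{n\to\infty}\frac{|x_n-\theta|}{\ell_n},\qquad 
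\Gamma_q=\limsup_{n\to\infty}\frac1{n\ell_n^q}\sum_{i=1}^n|x_i-\theta|^q . \tag{1.5}$$

We ask which pairs $(\Lambda,\Gamma_q)$ can be guaranteed. The regret is a sum of errors, so one might expect a design that minimizes $\Lambda$ to minimize $\Gamma_q$ as well. In fact the two goals conflict.

Over the class of models described by (2.8) below, the bounds $\Lambda\le L$ and $\Gamma_q\le K$ can be guaranteed together if and only if $L\ge1$ and $K\ge K_q(L)$. The function $K_q$ is given by the variational formula (2.3). It decreases strictly until

$$L=L_q^*=2-(1-q/2)^{1/q}$$

and equals 1 afterwards. For absolute error,

$$K_1(L)=(4L-2)\exp\Big(\frac{3-2L}{4L-2}\Big)-2L,\qquad 1\le L\le\tfrac32 . \tag{1.6}$$

Thus, for $q=1$, the optimal pairs run from $(1,\,2\sqrt e-2)$ to $(3/2,\,1)$. The recursion (1.2) has the pair $(1,\sqrt2)$.

Laws of the iterated logarithm for given recursions go back to Gaposhkin and Krasulina (1974); see also Lai and Robbins (1979) and Mokkadem and Pelletier (2005). That the iterated logarithm cannot be avoided by other procedures was shown in various settings by Farrell (1964), Kirichenko and Grünwald (2020) and Duchi and Haque (2024). The last paper covers semiparametric models and is sharp up to a constant factor. These lower bounds concern the current error alone.

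In deterministic filtering with errors of bounded energy, it is known that least squares need not minimize the worst cumulative squared error, and that filters which follow recent data more closely can do so [Hassibi, Sayed and Kailath (1996), Hassibi and Kailath (2001)]. Through the theorem of Strassen (1964), this suggests that (1.2) can be improved. Finding the best improvement under a constraint on $\Lambda$ requires a nonlinear procedure and a matching extremal inequality, which is Lemma 2 below.

Section 2 describes $K_q$ and constructs, for each $L$, one design that attains $K_q(L)$ for all $q\in[1,2)$. Section 3 shows that no design can do better, even when $M$ is known.

## 2. Recursions with a prescribed error constant

Throughout, $1\le q<2$. Let $\mathscr B$ be the unit ball of $L^2(0,1]$. For $g\in\mathscr B$, put

$$\bar g(t)=\frac1t\int_0^tg,\qquad Q_g(t)=\int_0^tg^2-t\,\bar g(t)^2, \tag{2.1}$$

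$$b_g(t)=\bar g(t)+\Big\{\frac{1-Q_g(t)}t\Big\}^{1/2}
=\bar g(t)+\Big\{\bar g(t)^2+\frac1t\Big(1-\int_0^tg^2\Big)\Big\}^{1/2}. \tag{2.2}$$

Then $b_g(t)$ is the largest $b$ for which $\int_0^t(g-b)^2\le1$. In particular, it is nonincreasing in $t$. Also $0\le b_g(t)\le2/\sqrt t$. By the second expression in (2.2), $b_g(t)$ is nondecreasing in $\bar g(t)$ when $\int_0^t g^2$ is fixed, so $b_{\pm g}\le b_{|g|}$.

For $L\ge0$, write $\varphi_g(t)=b_g(t)-L/\sqrt t$ and define

$$K_q(L)=\sup\Big\{s|c|^q+\int_s^1(\varphi_g(t))_+^q\,dt\Big\}. \tag{2.3}$$

The supremum is over $0<s\le1$, real $c$, and $g\in\mathscr B$ equal to $c$ on $(0,s]$. Set $K_q(\infty)=1$ and $H_q=\sup_{g\in\mathscr B}\int_0^1|\bar g|^q$.

Informally, $g$ is a rescaled error path and the true parameter is 0. The value $b_g(t)$ is the largest parameter that cannot be ruled out at time $t$. A design with $\Lambda\le L$ must stay within $L/\sqrt t$ of it, and so must err by at least $\varphi_g(t)$. On $(0,s]$, the observer cannot tell a constant error $c$ from a constant error $-c$.

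We now define the procedure. Let $d_n=\pm n^{-1/2}\{\log(n+2)\}^{-1/4}$, with independent fair signs, and let $D_n=\sum_{i\le n}d_i^2$. For $2^k<n\le2^{k+1}$ with $k\ge1$, put

$$\hat\beta_n=\Big[D_{2^k}^{-1}\sum_{i\le2^k}d_iz_i\Big]_k,\qquad
\hat\sigma_n=\Big[\hat\beta_n^{-1}\Big(2^{-k}\sum_{i\le2^k}z_i^2\Big)^{1/2}\Big]_k,$$

where $[\,\cdot\,]_k$ is projection onto $[1/k,k]$. For $n\le2$, set both equal to 1. Define

$$Z_n=x_n-z_n/\hat\beta_n,\qquad \mu_n=n^{-1}\sum_{i=1}^nZ_i, \tag{2.4}$$

with $\mu_0$ an arbitrary constant. The choice $x_n=\mu_{n-1}$, with $\beta$ in place of $\hat\beta_n$, is exactly (1.2).

Let $n_0=0$, $n_1=16$ and $n_{j+1}=n_j+\lceil n_j\kappa(n_j)^{-1/4}\rceil$ for $j\ge1$. Let $\bar Z_j$ be the mean of the $Z_i$ over the block $n_{j-1}<i\le n_j$. Let $J=J(j)$ be the largest $k$ with $n_k\le n_j/\kappa(n_j)$; it is nondecreasing in $j$. Form the between-blocks sum of squares

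$$V_j=n_J(\mu_{n_J}-\mu_{n_j})^2+\sum_{J<k\le j}(n_k-n_{k-1})(\bar Z_k-\mu_{n_j})^2, \tag{2.5}$$

and put

$$\hat\ell_j=\hat\sigma_{n_j}\{\kappa(n_j)/n_j\}^{1/2},\qquad \rho_j=(\hat\ell_j^2-V_j/n_j)_+^{1/2}.$$

Given $1\le L<\infty$, let $\Delta_0=0$ and

$$\Delta_j=\operatorname{sgn}(\bar Z_j-\mu_{n_j})\min\Big\{\big(|\bar Z_j-\mu_{n_j}|-\kappa(n_j)^{-1/4}\hat\ell_j\big)_+,\ L\hat\ell_j-\rho_j\Big\}. \tag{2.6}$$

The design is

$$x_n=\mu_{n-1}+\Delta_j+d_n,\qquad n_j<n\le n_{j+1}. \tag{2.7}$$

It involves neither $q$ nor any unknown quantity.

We use the following conditions on the Borel function $M$ and the density $f$.

(2.8a) $\inf_{a\le|x-\theta|\le1/a}(x-\theta)\{M(x)+m_p\}>0$ for $0<a<1$, and $|M(x)|^{p-1}\le C(1+|x|)$ for some $C$.

(2.8b) $E|\varepsilon_1|^{r(p-1)}<\infty$ for some $r>2$.

(2.8c) $M'$ exists and is Hölder continuous near $\theta$, and $M'(\theta)>0$.

(2.8d) $f$ is Hölder continuous near $m_p$, and $f(m_p)>0$ if $p=1$.

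These are somewhat stronger than Ying's conditions, and they allow the slope to be estimated within the procedure. For $p<2$, (2.8b) holds whenever the $L_p$ loss is finite.

**THEOREM 1.** *Let $1\le q<2$. The function $K_q$ is continuous, is strictly decreasing on $[1,L_q^*]$, and equals 1 on $[L_q^*,\infty]$. Moreover,*

$$1<K_q(1)<H_q .$$

*For $q=1$, formula (1.6) holds and $H_1=\sqrt2$.*

**THEOREM 2.** *Let $p\ge1$ and $1\le L<\infty$, and assume (2.8).*

(i) *The design (2.7) satisfies, almost surely,*

$$\Lambda\le L\quad\text{and}\quad\Gamma_q\le K_q(L)\ \text{ for all }q\in[1,2).$$

*If $L=1$, then $\Lambda=1$ a.s.*

(ii) *The design (2.7) satisfies (1.3), and satisfies (1.4) for every $q\in[1,2)$.*

(iii) *The recursion (1.2) also satisfies (1.3) and (1.4), and has $\Lambda=1$ and $\Gamma_q=H_q$ a.s., for every $q\in[1,2)$.*

REMARK 1. The proof shows that $\theta$ lies within $\rho_j+o(\ell_{n_j})$ of $\mu_{n_j}$. A large dispersion $V_j$ shortens this interval. This leaves room to move toward the latest block mean without increasing $\Lambda$, which is why an improvement is possible even at $L=1$. Intervals that shrink with the residual energy are familiar from set-membership estimation [Bertsekas and Rhodes (1971)]. The cap in (2.6) resembles the limited translation rules of Efron and Morris (1971). Estimating the slope by perturbing the design goes back to Venter (1967).

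REMARK 2. Whenever $x_n\to\theta$, the regret in the responses, $\sum|y_i-e_i|^q$, has envelope constant $M'(\theta)^q\Gamma_q$.

REMARK 3. For $1<q<2$ and $L<L_q^*$, we have no closed form for (2.3). All comparisons are on the iterated logarithm scale, and no claim is made about moderate sample sizes.

PROOF OF THEOREM 1. Since $b_g\le b_{|g|}$, the supremum in (2.3) may be restricted to $g\ge0$. For fixed $s$ and $g$, the $q$th root of the expression in braces is convex and nonincreasing in $L$. By Minkowski's inequality it is Lipschitz with constant $(1-q/2)^{-1/q}$. These properties pass to $K_q^{1/q}$. Taking $s=c=1$ gives $K_q\ge1$.

We have $s|c|^q\le s^{1-q/2}$ and $\varphi_g(t)\le(2-L)/\sqrt t$. If $L\ge L_q^*$, the expression in (2.3) is therefore at most

$$s^{1-q/2}+(1-q/2)\int_s^1t^{-q/2}dt=1.$$

If $L<L_q^*$, take $g=s^{-1/2}I_{(0,s]}$, so that $b_g(t)=2\sqrt s/t$ for $t\ge s$. As $s\uparrow1$, the expression equals

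$$1+(1-s)\{(2-L)^q-(1-q/2)\}+o(1-s),$$

which exceeds 1. Strict monotonicity on $[1,L_q^*]$ now follows from convexity.

Next let $L=1$ and $T(g)=\int_0^1(\varphi_g)_+^q$. If $g=c$ on $(0,s]$, then $\varphi_g=c$ there. Hence $K_q(1)$ is at most the supremum of $T$ over nonnegative $g\in\mathscr B$. The map $g\mapsto b_g(t)$ is weakly upper semicontinuous, and $\varphi_g\le t^{-1/2}$. By Fatou's lemma and weak compactness, this supremum is attained at some $g$. Since $T(g)>1$, $g$ is not constant. Thus $Q_g(t)>0$ and $\bar g(t)>0$ for $t$ near 1. It follows that $(\varphi_g)_+\le\bar g$, with strict inequality near 1, and so $K_q(1)\le T(g)<H_q$.

The identity $\int_0^1\bar g=\int_0^1g(t)\log(1/t)\,dt$ gives $H_1=\sqrt2$.

It remains to prove (1.6). By continuity, we may assume $1<L<3/2$. Let $U_0=2L-1$ and $U_1=U_0\exp(1/U_0)$. For $U_0\le U\le U_1$, put

$$\rho=U\log(U_1/U),\qquad Q=1-\rho^2,\qquad S=U+\rho-2L.$$

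Then $d\rho/dU=\rho/U-1<0$, and $Q$ increases from 0 to 1. Regard $U$, $\rho$ and $S$ as functions of $Q$. We have $S=0$ at $Q=0$, $U-\rho\ge U_0-1>0$, and $dS/dQ=1/\{2(U-\rho)\}$.

For $s$ and $g$ as in (2.3), evaluate these functions at $Q_g(t)$, and put $v=\sqrt t\,(\bar g-g)$. Then $tQ_g'=v^2$ and $\sqrt t\,(\varphi_g-g)=v+\rho-L$ a.e. Consequently,

$$\sqrt t\,\frac d{dt}(\sqrt t\,S)=\frac S2+\frac{v^2}{2(U-\rho)}
=\sqrt t\,(\varphi_g-g)+\frac{(v-U+\rho)^2}{2(U-\rho)}. \tag{2.9}$$

The middle expression is nonnegative, so $(\sqrt t\,S)'\ge(\varphi_g-g)_+$. Also $Q_g(s)=0$ and $\bar g(1)^2\le1-Q_g(1)$. For $g\ge0$, we obtain

$$sc+\int_s^1(\varphi_g)_+\le\bar g(1)+\int_s^1(\varphi_g-g)_+\le(U+2\rho-2L)\big|_{t=1}.$$

The function $U+2\rho-2L$ is largest at $U_*=U_1\exp(-1/2)\in(U_0,U_1)$. Its value there is $2U_*-2L$, which is the right side of (1.6).

To attain this value, let $Q_*$ and $\rho_*$ correspond to $U_*$. Solve $tQ'=(U-\rho)^2$ backward from $Q(1)=Q_*$. The solution reaches 0 at some $s>0$. On $[s,1]$, define $m$ by $m(1)=\rho_*$ and $m'=-(U-\rho)t^{-3/2}$. Take $g=m(s)$ on $(0,s]$ and $g=(tm)'$ on $(s,1]$. Then $\bar g=m$, $v=U-\rho$ and $Q_g=Q$ on $(s,1]$, and $\int_0^1g^2=Q_*+\rho_*^2=1$. Integrating (2.9) gives $s\,m(s)+\int_s^1\varphi_g=2U_*-2L$. □

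Theorem 2 requires four lemmas. The first two are deterministic.

**LEMMA 1.** *For $0<\lambda<1$ and $c\ge x\ge y\ge0$, let*

$$\Phi_\lambda(c,x,y)=\{\lambda c^q+(1-\lambda)x^q\}^{2/q}-\lambda c^2-(1-\lambda)y^2 .$$

*Then $\Phi_\lambda$ is nonincreasing in $c$. If $\Phi_\lambda(c,x,y)>0$, then $\Phi_\lambda(c+\delta,x+\delta,y+\delta)$ is nondecreasing in $\delta\ge0$.*

PROOF. By homogeneity, it suffices to find the signs of derivatives at points where $\lambda c^q+(1-\lambda)x^q=1$. At such points $c\ge1\ge x$, and $\partial\Phi_\lambda/\partial c=2\lambda(c^{q-1}-c)\le0$.

For the second assertion, it suffices to show that the derivative in the direction $(1,1,1)$ is nonnegative wherever $\Phi_\lambda>0$. At such a point $x>y$, by the power mean inequality. Half the derivative is

$$(1-\lambda)(x^{q-1}-y)-\lambda(c-c^{q-1}). \tag{2.10}$$

Put $\nu=2/q-1$ and $\zeta=1-x^q$, so that $\lambda(c^q-1)=(1-\lambda)\zeta$. For $c\ge1$,

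$$c^2-1\ge(2/q)(c^q-1),\qquad c-c^{q-1}\le\nu(c^q-1).$$

The first inequality is Bernoulli's. In the second, the right side minus the left vanishes together with its derivative at $c=1$, and has second derivative $(q-1)(2-q)c^{q-3}(c-1)\ge0$.

Since $\Phi_\lambda>0$, the first inequality gives $y^2<1-2\zeta/q$. By the second, (2.10) is at least $1-\lambda$ times

$$(1-\zeta)^{1-1/q}-(1-2\zeta/q)^{1/2}-\nu\zeta .$$

This function of $\zeta\in[0,q/2)$ vanishes at 0. Because $1-2\zeta/q\le(1-\zeta)^{2/q}$, its derivative is at least $\nu(1-\zeta)^{-1/q}-\nu\ge0$. □

The rescaled error of (2.7) will be bounded by $\max(g,\varphi_g)$. The two terms of this maximum may alternate many times, whereas (2.3) allows only one switch. The next lemma shows that further switches cannot increase the regret.

**LEMMA 2.** *Let $L\ge1$ and $0<\lambda<1$, and let $0<t_0<\dots<t_k=1$ satisfy $t_{j-1}/t_j\ge\lambda$. Suppose that $g\in\mathscr B$ is nonnegative, equals $g_0$ on $(0,t_0]$, and equals $g_j$ on $(t_{j-1},t_j]$. Then*

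$$t_0g_0^q+\sum_{j=1}^k(t_j-t_{j-1})\max\{g_j,\varphi_g(t_j)\}^q\le K_q(L\sqrt\lambda). \tag{2.11}$$

PROOF. Call a step function as in the statement, together with its grid, a *path*, but allow any positive length $t_k$. Its *energy* is $\int g^2\le1$. Let $X$ be the step function with values $X_0=g_0$ and $X_j=\max\{g_j,\varphi_g(t_j)\}$. Put

$$c_j=\Big(\frac1{t_j}\int_0^{t_j}X^q\Big)^{1/q},\qquad \Phi^{(j)}=\Phi_{t_{j-1}/t_j}(c_{j-1},X_j,g_j),$$

where the formula for $\Phi$ is used for all nonnegative arguments. Telescoping gives

$$\Psi(g):=t_kc_k^2-\int_0^{t_k}g^2=\sum_{j=1}^kt_j\Phi^{(j)} . \tag{2.12}$$

Call the path *reduced* if $\Phi^{(j)}>0$ for every $j\ge1$.

For a reduced path, the power mean inequality forces $X_j>g_j$ for $j\ge1$. Hence $X_j=\varphi_g(t_j)\le\bar g(t_j)$, because $L\ge1$. Since $g_j<\bar g(t_j)$, the running mean decreases at step $j$. Using also $X\ge g$, we get

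$$g_j<X_j\le\bar g(t_{j-1})\le c_{j-1}. \tag{2.13}$$

We use two operations on reduced paths.

The first is the dilation $g\mapsto a^{-1/2}g(\cdot/a)$. It transforms $X$ in the same way. It therefore gives a reduced path with the same energy, the same final value of $Q_g$, and the same $\Psi$.

The second is the shift $g\mapsto g+\delta$, where $\delta\ge0$ and the new energy is at most 1. It leaves $Q_g$ unchanged and replaces $X$ by $X+\delta$. By (2.13) and the inequalities of Jensen and Minkowski, the new value of $c_{j-1}$ lies between $X_j+\delta$ and $c_{j-1}+\delta$. The two parts of Lemma 1 show that no $\Phi^{(j)}$ decreases. Thus the shifted path is reduced, and $\Psi$ does not decrease.

Say that one path *dominates* another if they have the same length and energy, and the first has values of $\int g$ and $\int X^q$ at least as large as those of the second. We claim that every path is dominated by a reduced path. This is trivial for $k=0$.

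For $k\ge1$, choose by induction a reduced path $g^{(1)}$ that dominates the restriction of $g$ to $(0,t_{k-1}]$. Extend it by the value $g_k$ on $(t_{k-1},t_k]$, and call the result $g^{(2)}$. By (2.2), $\varphi_{g^{(2)}}(t_k)\ge\varphi_g(t_k)$, so $g^{(2)}$ dominates $g$. If $g^{(2)}$ is reduced, the induction step is complete.

Otherwise, (2.12) gives $\Psi(g^{(2)})\le\Psi(g^{(1)})$. Dilate $g^{(1)}$ to length $t_k$, and shift it upward until it has the energy of $g^{(2)}$. The resulting path $g^{(3)}$ is reduced, and

$$\Psi(g^{(3)})\ge\Psi(g^{(1)})\ge\Psi(g^{(2)}),\qquad Q_{g^{(3)}}(t_k)=Q_{g^{(1)}}(t_{k-1})\le Q_{g^{(2)}}(t_k).$$

The paths $g^{(3)}$ and $g^{(2)}$ have equal lengths and energies. The first relation therefore compares their values of $\int X^q$, and the second compares their values of $\int g$. Hence $g^{(3)}$ dominates $g^{(2)}$, and the claim follows.

It now suffices to prove (2.11) for a reduced path of length 1. For $j\ge1$ and $t_{j-1}<t\le t_j$,

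$$X_j=b_g(t_j)-L/\sqrt{t_j}\le b_g(t)-L\sqrt\lambda/\sqrt t .$$

Apply (2.3) with $s=t_0$. □

We shall use the following standard results.

(a) Suppose that nonnegative adapted variables $A_n$ satisfy $E(A_n\mid\mathscr F_{n-1})\le(1+\gamma_n)A_{n-1}+\gamma_n-Y_n$, where $Y_n\ge0$ is predictable and the constants $\gamma_n\ge0$ are summable. Then $A_n$ converges and $\sum Y_n<\infty$ a.s. [Robbins and Siegmund (1971)].

(b) A martingale whose increments have conditional variances $v_i$ is a.s. $o(\pi_n)$ whenever $\pi_n\uparrow\infty$ and $\sum v_i/\pi_i^2<\infty$ a.s.

(c) Partial sums of standardized i.i.d. variables with a finite moment of order $r\in(2,3]$ equal $B(n)+o(n^{1/r})$ a.s., on a suitable probability space [Major (1976)].

(d) Almost surely, the functions $B(n\,\cdot)/\sqrt{n\kappa(n)}$ are relatively compact in $C[0,1]$, with cluster set $\{\int_0^\cdot g:g\in\mathscr B\}$ [Strassen (1964)].

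**LEMMA 3.** *Assume (2.8). For the design (2.7), almost surely, $\hat\sigma_n\to\sigma$, $x_n-\theta=O(\ell_n)$ and, on a suitable probability space,*

$$n(\mu_n-\theta)=\sigma B(n)+O\big(n^{1/2}(\log n)^{-1/6}\big). \tag{2.14}$$

*Relation (2.14) also holds for (1.2), with $\mu_n=x_{n+1}$.*

PROOF. The function $v\mapsto E\psi(e_1+v)$ is nondecreasing. Near 0, its derivative is $2f(m_p-v)$ if $p=1$, and $(p-1)E|e_1+v|^{p-2}$ if $p>1$. By (2.8), this derivative is positive and Hölder continuous there. Hence $\beta>0$, and $W$ inherits the sign condition in (2.8a). Moreover, for some $\alpha>0$, $W'$ is $\alpha$-Hölder near $\theta$ and

$$E\{\psi(e_1+v)-\psi(e_1)\}^2=O(|v|^\alpha),\qquad v\to0 . \tag{2.15}$$

Let $\mathscr F_{n-1}$ be generated by $\varepsilon_1,\dots,\varepsilon_{n-1}$ and $d_1,\dots,d_n$. Put $r_n=x_n-\mu_{n-1}$ and $a_n=1/(n\hat\beta_n)$, so that

$$\mu_n=\mu_{n-1}+r_n/n-a_nz_n.$$

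The truncations give $\sum a_n=\infty$, together with the nonrandom bounds $r_n=O(n^{-1/2}\log^2n)$ and $a_n=O(n^{-1}\log n)$. With $A_n=(\mu_n-\theta)^2$, we have $E(z_n^2\mid\mathscr F_{n-1})\le C(1+A_{n-1})$. Therefore

$$E(A_n\mid\mathscr F_{n-1})\le A_{n-1}+Cn^{-5/4}(1+A_{n-1})-2a_n(x_n-\theta)W(x_n).$$

By (a) and the sign condition, $x_n\to\theta$. All remaining estimates in this proof hold almost surely.

Given $(\varepsilon_l,d_l)_{l<i}$, the point $x_i^0=x_i-d_i$ is known. The variable $d_iz_i$ then has conditional mean

$$\tfrac12|d_i|\{W(x_i^0+|d_i|)-W(x_i^0-|d_i|)\}$$

and conditional variance $O(d_i^2)$. Apply (b) with $\pi_n=D_n^{3/5}$. Since $D_n\sim2\sqrt{\log n}$,

$$D_n^{-1}\sum_{i\le n}d_iz_i=\beta+O((\log n)^{-1/5})+O\Big(D_n^{-1}\sum_{i\le n}d_i^2(|x_i-\theta|+|d_i|)^\alpha\Big). \tag{2.16}$$

In particular, $\hat\beta_n\to\beta$.

Let $\eta_i=z_i-W(x_i)$ and $T_n=-\sum_{i\le n}\eta_i/\hat\beta_i$. By (2.4),

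$$n(\mu_n-\theta)=T_n+\sum_{i\le n}\gamma_i(x_i-\theta),\qquad \gamma_i=O(|\hat\beta_i-\beta|+|x_i-\theta|^\alpha)\to0 . \tag{2.17}$$

Suppose that $T_n/n$ and $r_n$ are $O(\pi_n)$, where $\pi_n$ is now either $n^{-1/3}$ or $\ell_n$. Then (2.17) gives

$$|\mu_n-\theta|/\pi_n\le O(1)+o(1)\max_{1\le i\le n}|\mu_i-\theta|/\pi_i,$$

and hence $x_n-\theta=O(\pi_n)$. By (b), this argument applies with $\pi_n=n^{-1/3}$. It follows from (2.16) that $\hat\beta_n-\beta$ and $\gamma_n$ are $O((\log n)^{-1/5})$.

By (2.15), the martingale differences $\eta_i-\psi(e_i)$ have conditional variances $O(i^{-\alpha/3})$. Thus (b) and (c) give, for some $\gamma>0$,

$$-\sum_{i\le n}\eta_i=\beta\sigma B(n)+O(n^{1/2-\gamma})=O(n\ell_n).$$

Since $\hat\beta_i$ is constant on dyadic intervals, summing over these intervals yields

$$T_n=\sigma B(n)+O(n\ell_n(\log n)^{-1/5}).$$

If $p=1$, then $z_i^2=1$. If $p>1$, then for each $\epsilon>0$, $z_i^2$ eventually lies between $(|e_i|-\epsilon)_+^{2p-2}$ and $(|e_i|+\epsilon)^{2p-2}$. The strong law gives $\hat\sigma_n\to\sigma$, so $r_n=O(\ell_n)$. The argument following (2.17) now applies with $\pi_n=\ell_n$. Substituting the resulting bound in (2.17) proves (2.14). □

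**LEMMA 4.** *Assume (2.8). For the design (2.7), almost surely,*

$$\mathscr E_j:=V_j+n_j(\mu_{n_j}-\theta)^2\le(1+o(1))\,n_j\ell_{n_j}^2, \tag{2.18}$$

$$\max_{n_j\le n\le n_{j+1}}|\mu_n-\mu_{n_j}|=o(\ell_{n_j}). \tag{2.19}$$

PROOF. Write $\kappa=\kappa(n_j)$. The quantity $\mathscr E_j$ is the sum (2.5) with $\theta$ in place of $\mu_{n_j}$. It has $O(\kappa^{1/4}\log\kappa)=o(\kappa)$ terms. View $\mathscr E_j^{1/2}$ as a Euclidean norm. By (2.14), replacing the partial sums of $Z_i-\theta$ by $\sigma B$ changes each coordinate by $O(\kappa^{1/8}(\log n_j)^{-1/6})$, and so changes the norm by $o(1)$.

After this replacement, the sum is $\sigma^2$ times a chi-square variable with $o(\kappa)$ degrees of freedom. By Chernoff's bound, it exceeds $(1+2\epsilon)\sigma^2\kappa$ with probability at most $(\log n_j)^{-1-\epsilon}$ for large $j$. Only $O(\log k)$ indices $j$ satisfy $k\le\log n_j<k+1$, so these probabilities are summable. This proves (2.18).

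Since $n_{j+1}/n_j\to1$, (2.19) follows from (2.14) and the equicontinuity implied by (d). □

PROOF OF THEOREM 2. By (2.18) and the consistency of $\hat\sigma_n$,

$$|\mu_{n_j}-\theta|\le\rho_j+o(\ell_{n_j}). \tag{2.20}$$

Together with $|\Delta_j|\le L\hat\ell_j-\rho_j$ and (2.19), this gives $\Lambda\le L$. By (2.14), (2.19) and (d), there is a subsequence along which $|\mu_{n_j}-\theta|\sim\ell_{n_j}$. If $L=1$, then (2.20) forces $\Delta_j=o(\ell_{n_j})$ along this subsequence, so $\Lambda=1$.

We turn to the regret. For $n_j<i\le n_{j+1}$, the point $x_i$ is within $o(\ell_{n_j})$ of the projection of $\bar Z_j$ onto the interval with center $\mu_{n_j}$ and radius $L\hat\ell_j-\rho_j$. Therefore

$$|x_i-\theta|\le\max\{|\bar Z_j-\theta|,\ |\mu_{n_j}-\theta|+\rho_j-L\hat\ell_j\}+o(\ell_{n_j}). \tag{2.21}$$

Fix $0<\epsilon<1/2$. For large $k$, put $N=n_k$, $J=J(k)$, $t_j=n_j/N$ and $A=(1+\epsilon)\ell_N$. Define

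$$g=(\mu_{n_J}-\theta)/A\ \text{ on }(0,t_J],\qquad g=(\bar Z_j-\theta)/A\ \text{ on }(t_{j-1},t_j],\quad J<j\le k.$$

Then $\int g^2=\mathscr E_k/(NA^2)\le1$ by (2.18), and $A\bar g(t_j)=\mu_{n_j}-\theta$.

For $J<j\le k$, we have $J(j)\le J$. The partition used in $V_j$ is thus at least as fine as the one defining $g$ on $(0,t_j]$, so $V_j\ge NA^2Q_g(t_j)$. Also $\kappa(n_j)/\kappa(N)\to1$ uniformly in these $j$. For large $k$, it follows that

$$(1-2\epsilon)A/\sqrt{t_j}\le\hat\ell_j\le A/\sqrt{t_j},\qquad \rho_j\le A\{(1-Q_g(t_j))/t_j\}^{1/2}.$$

Since $b_{\pm g}\le b_{|g|}$, (2.21) becomes

$$|x_i-\theta|\le A\Big[\max\{|g(t_j)|,\varphi_{|g|}(t_j)\}+3\epsilon L/\sqrt{t_j}\Big].$$

Eventually $n_{j+1}-n_j\le(1+\epsilon)(n_j-n_{j-1})$ and $n_{j-1}/n_j\ge1-\epsilon$. Lemma 2 and Minkowski's inequality give

$$\Big(\frac1N\sum_{n_{J+1}<i\le n_{k+1}}|x_i-\theta|^q\Big)^{1/q}
\le(1+\epsilon)A\Big[K_q(L\sqrt{1-\epsilon})^{1/q}+\frac{3\epsilon L}{(1-q/2)^{1/q}}\Big].$$

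The terms with $i\le n_{J+1}$ sum to $o(N\ell_N^q)$, because $x_i-\theta=O(\ell_i)$ and $n_{J+1}/N\to0$. Let $k\to\infty$ and then $\epsilon\to0$. The null sets involved do not depend on $q$, so (i) is proved.

For (ii), (2.14) shows that $\bar Z_j-\mu_{n_j}$ differs by $o(n_j^{-1/2})$ a.s. from a centered normal variable with variance $O(\kappa(n_j)^{1/4}/n_j)$. The threshold in (2.6) is asymptotic to $\sigma\kappa(n_j)^{1/4}n_j^{-1/2}$. The normal variable exceeds half this value in modulus with probability at most $2\exp\{-c\kappa(n_j)^{1/4}\}$, for some $c>0$.

Fix $a>q/(2-q)$. There are $O(\kappa(n)^{1/4}\log\kappa(n))$ indices $j$ with $n\kappa(n)^{-a}\le n_j\le n$. With probability tending to 1, $\Delta_j=0$ for all of them. The corrections in earlier blocks are $O(\ell_i)$ at time $i$, so their $q$th powers sum to

$$O\big(n^{1-q/2}\kappa(n)^{q/2-a(1-q/2)}\big)=o(n^{1-q/2}).$$

Since also $d_n=o(n^{-1/2})$, we conclude that

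$$\sqrt n\,(x_n-\mu_{n-1})\to_P0,\qquad n^{q/2-1}\sum_{i\le n}|x_i-\mu_{i-1}|^q\to_P0 .$$

Now (2.14) gives (1.3). By Minkowski's inequality and Brownian scaling, it also reduces (1.4) to convergence of the Riemann sums of $|B(t)/t|^q$. These converge in probability, since the terms with $t\le\epsilon$ have total expectation $O(\epsilon^{1-q/2})$.

The same argument gives (1.3) and (1.4) for the recursion (1.2). For this recursion, (2.14) and (d) give $\Lambda=1$. They also show that the part of the normalized regret with $i>\epsilon n$ has limit superior $\sup_{g\in\mathscr B}\int_\epsilon^1|\bar g|^q$. The remaining part has limit superior $O(\epsilon^{1-q/2})$. Letting $\epsilon\to0$ proves (iii). □

## 3. Almost sure efficiency bounds

We now show that the constants in Theorem 2(i) cannot be improved. As in Ying (1990), we keep $M$ fixed and vary the error density along a one-dimensional family.

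Let $(M,f)$ satisfy (2.8). Let $h$ be a bounded Lipschitz function with $Eh(\varepsilon_1)=0$ and $Eh(\varepsilon_1)\psi(e_1)\ne0$. Put $f_u=(1+uh)f$, and let $P_u$ denote probability under this error density. For $u$ in a sufficiently small open interval $I$ containing 0, the equation

$$\int\psi(M(x)+t)f_u(t)\,dt=0$$

has a unique root $\theta(u)$ near $\theta$. By the implicit function theorem, this root is continuously differentiable, with

$$\theta'(0)=-\beta^{-1}Eh(\varepsilon_1)\psi(e_1).$$

We take $I$ small enough that $\theta'(u)\ne0$ throughout. The Cramér–Rao standard deviation in this family is

$$\tau(u)=|\theta'(u)|\Big(\int\frac{h^2f}{1+uh}\Big)^{-1/2}. \tag{3.1}$$

The ratio $\tau(0)/\sigma$ is the absolute correlation of $h(\varepsilon_1)$ and $\psi(e_1)$. It can be made arbitrarily close to 1 by the choice of $h$.

Define $\Lambda^u$ and $\Gamma_q^u$ by (1.5), with $\theta(u)$ and $\tau(u)$ in place of $\theta$ and $\sigma$.

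**THEOREM 3.** *Assume (2.8), and let $1\le q<2$. Consider any adaptive design, which may depend on $M$, $f$ and $h$. For Lebesgue almost every $u\in I$,*

$$\Lambda^u\ge1\quad\text{and}\quad\Gamma_q^u\ge K_q(\Lambda^u)\qquad P_u\text{-a.s.} \tag{3.2}$$

No regularity of the design is assumed. An exceptional set of $u$ is unavoidable, as a constant design shows.

**COROLLARY.** *Let $p\ge1$, $1\le q<2$, $0\le L\le\infty$ and $0\le K<\infty$. There is a design for which $\Lambda\le L$ and $\Gamma_q\le K$ a.s. under every model satisfying (2.8) if and only if*

$$L\ge1\quad\text{and}\quad K\ge K_q(L).$$

The proof of Theorem 3 adds up probabilities of first failure over successive time scales, an idea also used by Duchi and Haque (2024). To obtain the joint bound, we compare several parameter values at once along two reflected error paths.

PROOF OF THEOREM 3. A smooth change of parameter makes the Fisher information identically 1, so that $\tau=|\theta'|$. On compact subintervals, the first three $u$-derivatives of $\log(f_u/f)$ are uniformly bounded. Let $\mathscr G_n$ be generated by the randomization and $\varepsilon_1,\dots,\varepsilon_n$. Since $M$ is fixed, $x_n$ is $\mathscr G_{n-1}$-measurable. Put $\mathbb P(du,d\omega)=du\,P_u(d\omega)$.

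Suppose that (3.2) fails on a set of positive $\mathbb P$-measure. By continuity of $K_q$, one of the following events has positive measure for suitable constants:

(A) $\Lambda^u<L$, where $L<1$;

(B) $\Gamma_q^u<K$, where $K<1$;

(C) $\Lambda^u<L$ and $\Gamma_q^u<K$, where $1\le L<\infty$ and $K<K_q(L)$.

Set $K=\infty$ in case (A) and $L=\infty$ in case (B). For a compact interval $I_0\subset I$ and an integer $i_0$, let $G_n$ be the set of $(u,\omega)$ such that $u\in I_0$ and, for $i_0\le i\le n$,

$$|x_i-\theta(u)|\le L\tau(u)\sqrt{\kappa(i)/i},\qquad
\sum_{l\le i}|x_l-\theta(u)|^q\le K\tau(u)^q\,i^{1-q/2}\kappa(i)^{q/2}. \tag{3.3}$$

The sets $G_n$ decrease to a set $G$. We can choose $I_0$ and $i_0$ so that $\mathbb P(G)>0$.

Let $N=k^k$, $N'=(k-1)^{k-1}$ and $\delta=\sqrt{\kappa(N)/N}$. Then $\kappa(N)\sim2\log k$ and $N'\delta^2\to0$. The sets $G_{N'}\setminus G_N$ are disjoint for different $k$, so

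$$\mathbb P(G_{N'}\setminus G_N)\le1/k \tag{3.4}$$

for infinitely many $k$. All limits below are taken along these $k$. For real $a$, write

$$G_n^a=\{(u,\omega):(u+a\delta,\omega)\in G_n\}.$$

We first show that

$$\mathbb P(G_{N'}\setminus G_{N'}^a)\to0. \tag{3.5}$$

For fixed $n$ and large $k$, this set is contained in $(G_n\setminus G_n^a)\cup(G_n^a\setminus G_{N'}^a)$. On events determined by $u$ and $\mathscr G_n$, the measure $\mathbb P$ has a bounded density with respect to $du\times P_0$. Continuity of translation in $L^1$ therefore gives $\mathbb P(G_n\setminus G_n^a)\to0$.

By Pinsker's inequality, the total variation distance between $P_u$ and $P_{u+a\delta}$ on $\mathscr G_{N'}$ is $O(\delta\sqrt{N'})$. Hence

$$\mathbb P(G_n^a\setminus G_{N'}^a)\le\mathbb P(G_n\setminus G)+o(1).$$

Letting $n\to\infty$ proves (3.5).

Next let $w$ be a step function on $(0,1]$ that vanishes near 0. Under $P_u^w$, let the $\varepsilon_i$, $i\le N$, be independent with densities $f_{u+\delta w(i/N)}$. Put $\mathbb P^w=du\,P_u^w$, with $u$ restricted to $I_0$. For large $k$, $P_u^w$ agrees with $P_u$ on $\mathscr G_{N'}$.

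Suppose that $0<t\le1$ and $\int_0^t(w-a)^2<1$. By Taylor expansion, the log likelihood ratio of $P_u^w$ to $P_{u+a\delta}$ on $\mathscr G_{\lfloor tN\rfloor}$ has, under $P_u^w$, mean

$$\frac{\kappa(N)}2\Big\{\int_0^t(w-a)^2+o(1)\Big\}$$

and variance $O(\kappa(N))$, uniformly in $u\in I_0$. For some $\gamma>0$, the likelihood ratio is thus at most $k^{1-\gamma}$ with probability tending to 1. By (3.4),

$$\mathbb P^w(G_{N'}^a\setminus G_{\lfloor tN\rfloor}^a)\le o(1)+k^{1-\gamma}\,\mathbb P(G_{N'}\setminus G_N)\to0.$$

Combining this with (3.5), we obtain

$$\mathbb P^w(G_{N'}\setminus G_{\lfloor tN\rfloor}^a)\to0,\qquad \mathbb P^w(G_{N'})\ge\mathbb P(G)>0 . \tag{3.6}$$

Now take a step function $g$ with $\int g^2<1$ and $g=c$ on $(0,s]$. Fix a finite list of pairs $(b,t)$ satisfying $\int_0^t(g-b)^2<1$, and include the pair $(0,1)$. Apply (3.6) with $w=\pm(g-c)$ and $a=\pm(b-c)$.

Both functions $w$ vanish on $(0,s]$. We may therefore couple the two measures so that they share $u$, the randomization, and all $\varepsilon_i$ with $i\le sN$. They then share the event $G_{N'}$. By (3.6), for large $k$ there exist $u\in I_0$ and coupled outcomes $\omega^+$ and $\omega^-$ such that

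$$(u,\omega^\pm)\in G_{\lfloor tN\rfloor}^{\pm(b-c)}\quad\text{for every listed pair }(b,t).$$

Let $x_i^\pm$ be the corresponding design points, and put

$$\xi_i^\pm=c\pm\frac{x_i^\pm-\theta(u)}{\delta\,\theta'(u)} .$$

The coupling gives

$$\xi_i^++\xi_i^-=2c,\qquad i\le sN. \tag{3.7}$$

Apply (3.3) at the parameter values $u\pm(b-c)\delta$. Since $\theta'$ is continuous and nonzero, for every listed pair we get

$$|\xi_i^\pm-b|\le L\sqrt{N/i}+o(1),\qquad sN\le i\le tN, \tag{3.8}$$

uniformly in $i$. The pair $(0,1)$ also gives

$$N^{-1}\sum_{i\le N}|\xi_i^\pm|^q\le K+o(1). \tag{3.9}$$

In cases (A) and (B), take $s=1$ and $g\equiv c\in(0,1)$. Relations (3.7) and (3.8) at $i=N$ imply $c\le L$. Relations (3.7) and (3.9) imply $c^q\le K$, by convexity. For $c$ close to 1, this is a contradiction in either case.

In case (C), choose $s$ and $g$ for which the expression in (2.3) exceeds $K$. This expression is continuous in $g$ in the $L^2$ norm, so we may take $g$ to be a step function with $\int g^2<1$. Choose a partition $s=t_0<\dots<t_r=1$ (with $r=0$ if $s=1$), and put $b_j=(1-\epsilon)b_g(t_j)$, where $0<\epsilon<1$. By convexity, $\int_0^{t_j}(g-b_j)^2<1$, so the pairs $(b_j,t_j)$ may be included in the list.

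For $i\le sN$, (3.7) gives $|\xi_i^+|^q+|\xi_i^-|^q\ge2|c|^q$. For $t_{j-1}N<i\le t_jN$, (3.8) gives $\xi_i^\pm\ge b_j-L\sqrt{N/i}-o(1)$. Averaging the two inequalities (3.9) and letting $k\to\infty$, we find

$$K\ge s|c|^q+\sum_{j=1}^r\int_{t_{j-1}}^{t_j}(b_j-L/\sqrt t)_+^q\,dt .$$

As $\epsilon$ and the mesh tend to 0, the right side tends to $s|c|^q+\int_s^1(\varphi_g)_+^q$, which exceeds $K$. This contradiction proves the theorem. □

PROOF OF THE COROLLARY. Sufficiency follows from Theorems 1 and 2. When $L=\infty$, use the design with parameter $L_q^*$.

For necessity, start from any model satisfying (2.8) in which $M$ is strictly increasing. The models $(M,f_u)$ then satisfy (2.8) for small $u$, and their constants $\sigma(u)$ are continuous in $u$. Given $0<\epsilon<1$, choose $h$ and $I$ so that $\tau(u)\ge(1-\epsilon)\sigma(u)$ on $I$. A design with the stated guarantee has

$$\Lambda^u\le\frac L{1-\epsilon},\qquad \Gamma_q^u\le\frac K{(1-\epsilon)^q}\qquad P_u\text{-a.s.}$$

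for every $u\in I$. Theorem 3 and the monotonicity of $K_q$ give $L\ge1-\epsilon$ and $K\ge(1-\epsilon)^qK_q(L/(1-\epsilon))$. Let $\epsilon\to0$. □
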